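\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\var}{\textup{Var}}
\newcommand{\se}{\textrm{se}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}
\newcommand{\Pcon}{\stackrel{P}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the null limit of the unadjusted Wald test in
covariate-adaptive randomized trials with generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial that is balanced on covariates is often analyzed without them, and the
resulting test may have the wrong size. For generalized linear models, Li, Ma,
Qin and Hu found the limiting null distribution of the unadjusted Wald statistic
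under a broad class of covariate-adaptive designs. We give a short proof of their
theorem in its most general form, which allows a non-canonical link. One product
of characteristic functions gives the limit of the signed sum of the responses,
and one exact identity carries this limit over to the Wald statistic. No central
limit theorem is invoked, no joint convergence has to be established, and no rate
of convergence is needed for the two sample means. A variant of the argument
covers continuous covariates and complete randomization, and yields a converse.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many clinical trials assign treatments so that the arms stay alike in their
baseline covariates. Stratified permuted blocks \cite{Zelen1974} do this stratum
by stratum, minimization \cite{Pocock1975} does it margin by margin, and the
designs of Hu and Hu \cite{Hu2012} combine the two aims. All of these methods make
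the assignments dependent, so the usual theory for independent observations does
not apply directly to the analysis.

The consequences are best understood for linear models, where leaving out the
balanced covariates tends to make the $t$-test conservative
\cite{Shao2010,Ma2015,Bugni2018}. For generalized linear models, Gail
\cite{Gail1988} treated the score test under perfect balance, and Shao and Yu
\cite{Shao2013} treated a model-free $t$-test under a stratified biased coin. Li
et al.\ \cite{Li2021} then obtained the null limit of the model-based Wald
statistic under two conditions on the design that both stratification and
minimization satisfy. Their Theorem 4, which contains their Theorems 1--3, is the
subject of this paper. Zhai and Hu \cite{Zhai2026} have since extended it to
several arms, and Yi and Xia \cite{Yi2025} have studied seamless phase II/III
trials by $Z$-estimation.

The customary proof of such a result splits each response into its conditional
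mean and a residual. A central limit theorem is applied to the residuals
conditionally on the design, and a further argument shows that the two parts
converge jointly. This is the route of Li et al.\ \cite{Li2021}. It also appears
in Ma et al.\ \cite{Ma2020} and Bannick et al.\ \cite{Bannick2025}, and has a
counterpart in two-phase sampling \cite{Chen2007}. In a recent version, Roma et
al.\ \cite[Lemma D.7]{Roma2026} join the two parts by conditional characteristic
functions. For a Wald statistic, one must then go on to linearize the estimate in
each arm and to find the limit of the information matrix.

Our aim is to show that most of these steps are unnecessary. Under the null
hypothesis, an assignment enters the signed sum of the responses only through a
sign. In the logarithm of a characteristic function this sign survives in the
linear term, where it produces exactly the covariate imbalance, and disappears
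from the quadratic term. The limit can therefore be read off a single product.
Moreover, the Wald statistic is exactly the centered signed sum times a factor
that converges by continuity.

The ingredients are classical. Conditioning on the design is standard in the works
cited above, the product computation adapts the textbook proof of the
Lindeberg--L\'evy theorem \cite[Chapter 3]{Durrett2019}, and the centered signed
sum is the numerator of the score statistic, whose asymptotic equivalence to the
Wald statistic is familiar in regular models. The contribution here is the shorter
proof that they give together.

Section \ref{sec:wald} sets out the model and states the theorem. Section
\ref{sec:comparison} compares the proof with earlier ones, Section
\ref{sec:general} gives the extension, and Section \ref{sec:conclusion} concludes.
The proof of the theorem is in Appendix A. Appendix B concerns only the extension.

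\section{Wald Test under Generalized Linear Models}\label{sec:wald}

\subsection{Framework and Notations}\label{sec:framework}

Patient $i$, $1\le i\le n$, has covariates $x_i$, an assignment $T_i\in\{0,1\}$
and a response $y_i$. The $x_i$ are independent copies of a vector $X$. Except in
Section \ref{sec:general} and Appendix B, $X$ takes finitely many values
$s_1,\ldots,s_m$, called strata. Write $\varepsilon_i=2T_i-1$, and let $\F_n$ be
the $\sigma$-field generated by all $n$ covariate vectors and assignments.

Given $\F_n$, the responses are independent, and $y_i$ has density
\begin{align}\label{eq:model}
\exp\left\{\frac{y\theta_i-b(\theta_i)}{\phi}+c(y,\phi)\right\},
\qquad \theta_i=\gamma(\mu+\delta T_i+\beta x_i),
\end{align}
where $\phi>0$ is known and $b''>0$. The function $\gamma$ is continuous and
strictly monotone, and maps an open interval $H$ of linear predictors into the
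interior of the natural parameter space. The inverse link is $h=b'\circ\gamma$,
and the link is canonical when $\gamma$ is the identity.

We work throughout under $H_0:\delta=0$. The conditional law of $y_i$ then depends
on $x_i$ alone, so the pairs $(x_i,y_i)$ are independent copies of a pair $(X,Y)$.
Put
\begin{align*}
\nu(x)=\Ex[Y|X=x]=h(\mu+\beta x),\qquad
v(x)=\var(Y|X=x),\qquad
\sigma_\nu^2=\Ex[v(X)].
\end{align*}
The open interval $h(H)$ contains every value of $\nu(X)$, and hence also the mean
$\Ex[Y]$. We may thus define $\eta_*=h^{-1}(\Ex[Y])$. We assume that $\gamma$ is
continuously differentiable near $\eta_*$, with $\gamma'(\eta_*)\ne0$. Since
$h'=(b''\circ\gamma)\gamma'$, the same is true of $h$, and
\begin{align*}
V=\phi\,h'(\eta_*)/\gamma'(\eta_*)>0 .
\end{align*}

\begin{remark}
This is the setting of Li et al.\ \cite{Li2021}, with its tacit assumptions
written out. Their Lemma 1 uses the conditional independence of the responses,
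their limiting variance is defined only if $\gamma'(\eta_*)\neq0$, and their proof
differentiates $h^{-1}$ twice where we need one continuous derivative.
\end{remark}

\subsection{Working Model and Wald Test}\label{sec:working}

The unadjusted analysis fits \eqref{eq:model} with the term $\beta x_i$ deleted.
For $a=0,1$, let $n_a$ and $\bar Y_a$ be the size and the mean response of the arm
$\{i:T_i=a\}$, and let $\bar Y$ be the mean of all responses.

The working model gives each arm its own parameter, $\eta_0=\mu$ and
$\eta_1=\mu+\delta$. Up to a constant, arm $a$ contributes
$n_a\{\bar Y_a\theta-b(\theta)\}/\phi$ to the log-likelihood, where
$\theta=\gamma(\eta_a)$. This is strictly concave in $\theta$ and stationary when
$b'(\theta)=\bar Y_a$, so the maximum likelihood estimate is
$\hat\eta_a=h^{-1}(\bar Y_a)$ whenever $\bar Y_a\in h(H)$. The information about
$(\eta_0,\eta_1)$ is diagonal with entries $n_aw(\eta_a)$, where
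$w=h'\gamma'/\phi$. The Wald statistic is therefore
\begin{align}\label{eq:wald}
S=\frac{\hat\delta}{\widehat{\se}(\hat\delta)},\qquad
\hat\delta=\hat\eta_1-\hat\eta_0,\qquad
\widehat{\se}(\hat\delta)^2=\frac{1}{n_0w(\hat\eta_0)}+\frac{1}{n_1w(\hat\eta_1)}.
\end{align}
The proof will show that these expressions are defined with probability tending to
one. Elsewhere $S$ may be given any value.

\subsection{Main Results}\label{sec:main}

The overall imbalance, the imbalance in stratum $s_j$, and the scaled imbalance of
the conditional means are
\begin{align*}
D_n=\sum_{i=1}^n\varepsilon_i,\qquad
D_n(s_j)=\sum_{i:\,x_i=s_j}\varepsilon_i,\qquad
B_n=\frac{1}{\sqrt n}\sum_{i=1}^n\varepsilon_i\nu(x_i).
\end{align*}
We begin with designs that keep every stratum balanced, such as stratified
permuted blocks.

\begin{theorem}[{Li et al.\ \cite[Theorems 1 and 3]{Li2021}}]\label{thm:stratified}
If $D_n(s_j)=O_P(1)$ for every $j$, then $S\Dcon N(0,\sigma_\nu^2/V)$ under $H_0$.
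\end{theorem}

Minimization does not in general control the individual strata so tightly. The
general theorem asks only for the following.

\medskip
\noindent\textbf{Condition (A)} $D_n=O_P(1)$.

\noindent\textbf{Condition (B)} $B_n\Dcon N(0,\sigma_h^2)$ for some
$\sigma_h^2\ge0$.

\begin{theorem}[{Li et al.\ \cite[Theorems 2 and 4]{Li2021}}]\label{thm:main}
Under $H_0$ and Conditions (A) and (B),
\begin{align*}
S\Dcon N\left(0,\frac{\sigma_\nu^2+\sigma_h^2}{V}\right)
=N\left(0,\frac{\Ex[\var(Y|X)]+\sigma_h^2}
{\phi\,h'(h^{-1}(\Ex[Y]))/\gamma'(h^{-1}(\Ex[Y]))}\right).
\end{align*}
\end{theorem}

The limiting size of the two-sided test is thus below, at or above its nominal
level according as $\sigma_\nu^2+\sigma_h^2$ is below, at or above $V$.

\begin{remark}
Conditions (A) and (B) are hypotheses, here as in \cite{Li2021}. Checking them for
a given design is a separate matter. For minimization and the designs of Hu and
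Hu, see Zhang \cite[Corollary 2.6]{Zhang2023}.
\end{remark}

\section{Comparison with Existing Proofs}\label{sec:comparison}

The proof of Theorem \ref{thm:main} passes through the signed sum of the responses
and its centered version,
\begin{align}\label{eq:UW}
U_n=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_iy_i,\qquad
W_n=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i(y_i-\bar Y)
=U_n-\frac{D_n}{\sqrt n}\,\bar Y .
\end{align}
Table \ref{tab:comparison} sets its steps beside those of the original proof.

\begin{table}[htb]
\centering
\caption{Steps in the two proofs of Theorem \ref{thm:main}.}
\label{tab:comparison}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.15\textwidth}p{0.46\textwidth}p{0.29\textwidth}}
Quantity & Li et al.\ \cite{Li2021} & This paper\\
\hline\hline
Signed sum & Conditional central limit theorem for non-identically distributed
residuals, followed by a proof of joint convergence with $B_n$
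& The product \eqref{eq:product}\\
Arm means & Consistency lemma, followed by a $\sqrt n$ rate from a second central
limit theorem
& The identity \eqref{eq:identity}\\
Estimate $\hat\delta$ & Second-order expansion of $h^{-1}$ in each arm, with
bounds for the remainders and for replacing $n_a$ by $n/2$
& One use of the mean value theorem\\
Standard error & Entrywise limit of the information matrix, followed by inversion
& Continuity in \eqref{eq:wald}\\
\hline
\end{tabular}
\end{table}

There are two savings. The first comes from leaving the responses whole. A proof
that splits off the residuals has two limits to combine, even when it combines them
as economically as in \cite{Roma2026}. In \eqref{eq:product}, $B_n$ is the only
term that can have a random limit, so Slutsky's theorem suffices. The product also
replaces the triangular-array central limit theorem and the check of Lindeberg's
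condition.

The second saving comes from comparing the arms with each other. Expanding each
arm about $\Ex[Y]$ requires a rate for each $\bar Y_a-\Ex[Y]$, although the common
part of these errors later cancels. The mean value theorem between $\hat\eta_0$
and $\hat\eta_1$ leaves no additive remainder, so consistency is enough.

Li et al.\ give the only complete proof of Theorem \ref{thm:main} that we have
examined, and we know of none simpler than the one below. We have not examined the
proofs of the multi-arm results in \cite{Zhai2026,Yi2025}.

\section{General Results with Arbitrary Covariates}\label{sec:general}

Li et al.\ \cite{Li2021} list continuous covariates among their open directions.
We now allow $X$ to have any distribution for which $\mu+\beta X\in H$ and
$\Ex[Y^2]<\infty$, and keep the rest of Section \ref{sec:framework}. Define the
centered imbalance
\begin{align*}
\tilde B_n=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\{\nu(x_i)-\Ex[Y]\}.
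\end{align*}
We use a condition that is implied by (A) and (B) together.

\medskip
\noindent\textbf{Condition (C)} $D_n/n\Pcon0$ and $B_n/\sqrt n\Pcon0$.

\begin{theorem}\label{thm:general}
Assume $H_0$ and Condition (C), and let $\tau^2\ge0$. Then
$S\Dcon N(0,\tau^2/V)$ if and only if $\tau^2\ge\sigma_\nu^2$ and
$\tilde B_n\Dcon N(0,\tau^2-\sigma_\nu^2)$.
\end{theorem}

Under Condition (A) we have $\tilde B_n-B_n\Pcon0$. Hence Theorem \ref{thm:main}
remains true for continuous covariates. Also, among designs satisfying (A) and (C),
Condition (B) is necessary for $S$ to have a centered normal limit. For a
particular family of designs that balance continuous covariates, Condition (B) and
the limit of $U_n$ are already known from Zhang
\cite[Theorems 2.2 and 2.3]{Zhang2023}.

\begin{remark}
Under complete randomization, the law of large numbers gives Condition (C), and
the ordinary central limit theorem gives $\tilde B_n\Dcon N(0,\var[\nu(X)])$.
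Theorem \ref{thm:general} then yields $S\Dcon N(0,\var[Y]/V)$, a case that
\cite[Remark 5]{Li2021} states separately.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

The null limit of the unadjusted Wald statistic follows from one product of
characteristic functions and one identity between sample means. The proof uses
nothing about the design beyond the two conditions of Li et al.\ \cite{Li2021},
and treats all links at once. It does rely on the working model having one free
parameter per arm. When some covariates are retained, the estimates are in general
no longer functions of the two sample means, and a different reduction would be
needed.

\begin{thebibliography}{99}

\bibitem{Zelen1974}
Zelen M. The randomization and stratification of patients to clinical trials.
\emph{Journal of Chronic Diseases} 1974; 27: 365--375.

\bibitem{Pocock1975}
Pocock SJ and Simon R. Sequential treatment assignment with balancing for
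prognostic factors in the controlled clinical trial. \emph{Biometrics} 1975; 31:
103--115.

\bibitem{Hu2012}
Hu Y and Hu F. Asymptotic properties of covariate-adaptive randomization.
\emph{Annals of Statistics} 2012; 40: 1794--1815.

\bibitem{Shao2010}
Shao J, Yu X and Zhong B. A theory for testing hypotheses under covariate-adaptive
randomization. \emph{Biometrika} 2010; 97: 347--360.

\bibitem{Ma2015}
Ma W, Hu F and Zhang L. Testing hypotheses of covariate-adaptive randomized
clinical trials. \emph{Journal of the American Statistical Association} 2015; 110:
669--680.

\bibitem{Bugni2018}
Bugni FA, Canay IA and Shaikh AM. Inference under covariate-adaptive
randomization. \emph{Journal of the American Statistical Association} 2018; 113:
1784--1796.

\bibitem{Gail1988}
Gail MH. The effect of pooling across strata in perfectly balanced studies.
\emph{Biometrics} 1988; 44: 151--162.

\bibitem{Shao2013}
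Shao J and Yu X. Validity of tests under covariate-adaptive biased coin
randomization and generalized linear models. \emph{Biometrics} 2013; 69: 960--969.

\bibitem{Li2021}
Li Y, Ma W, Qin Y and Hu F. Testing for treatment effect in covariate-adaptive
randomized trials with generalized linear models and omitted covariates.
\emph{Statistical Methods in Medical Research} 2021; 30: 2148--2164.
arXiv:2009.04136.

\bibitem{Zhai2026}
Zhai G and Hu F. Valid test for multi-arm trials with generalized linear models
under covariate-adaptive randomization. arXiv:2608.25272, 2026.

\bibitem{Yi2025}
Yi K and Xia L. Model-robust inference for seamless II/III trials with covariate
adaptive randomization. arXiv:2512.09430, 2025.

\bibitem{Ma2020}
Ma W, Qin Y, Li Y and Hu F. Statistical inference for covariate-adaptive
randomization procedures. \emph{Journal of the American Statistical Association}
2020; 115: 1488--1497.

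\bibitem{Bannick2025}
Bannick MS, Shao J, Liu J et al. A general form of covariate adjustment in
randomized clinical trials. arXiv:2306.10213, 2023.

\bibitem{Chen2007}
Chen J and Rao JNK. Asymptotic normality under two-phase sampling designs.
\emph{Statistica Sinica} 2007; 17: 1047--1064.

\bibitem{Roma2026}
Roma E, Beclin MF, Remiro-Az\'ocar A, Yang S and Vo TT. Augmenting
matching-adjusted indirect comparisons under simple and covariate-adaptive
randomization schemes. arXiv:2612.31754, 2026.

\bibitem{Durrett2019}
Durrett R. \emph{Probability: Theory and Examples}. 5th ed. Cambridge University
Press, 2019.

\bibitem{Zhang2023}
Zhang LX. Asymptotic properties of multi-treatment covariate adaptive
randomization procedures for balancing observed and unobserved covariates.
arXiv:2305.13842, version of November 2026.

\end{thebibliography}

\section*{Appendix A: Proofs}

Write $\iota=\sqrt{-1}$ and $\bar v_n=n^{-1}\sum_{i=1}^nv(x_i)$. Besides the law of
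large numbers and the Slutsky and continuous mapping theorems, we use two facts
\cite[Section 3.3]{Durrett2019}. First, $Z_n\Dcon Z$ if and only if
$\Ex[e^{\iota tZ_n}]\to\Ex[e^{\iota tZ}]$ for every real $t$. Second, if
$\Ex[Z^2]<\infty$, then
$\Ex[e^{\iota uZ}]=1+\iota u\Ex[Z]-u^2\Ex[Z^2]/2+o(u^2)$ as $u\to0$.

\begin{lemma}\label{lem:sum}
Under $H_0$ and Condition (B), $U_n\Dcon N(0,\sigma_\nu^2+\sigma_h^2)$.
\end{lemma}

\begin{proof}
Taking logarithms in the second fact gives, for each stratum $x$ and all small
$u$,
\begin{align*}
\Ex[e^{\iota uY}|X=x]=\exp\{\iota u\,\nu(x)-u^2v(x)/2+u^2\rho_x(u)\},
\qquad \lim_{u\to0}\rho_x(u)=0 .
\end{align*}
Fix $t\ne0$ and let $n$ be large. Put $x=x_i$ and $u=\varepsilon_it/\sqrt n$, and
multiply over $i$. Since the responses are independent given $\F_n$ and
$\varepsilon_i^2=1$,
\begin{align}\label{eq:product}
\Ex[e^{\iota tU_n}|\F_n]=\exp\{\iota tB_n-t^2\bar v_n/2+r_n\},
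\qquad |r_n|\le t^2\max_{j\le m,\,\pm}|\rho_{s_j}(\pm t/\sqrt n)|\to0 .
\end{align}
As $\bar v_n\Pcon\sigma_\nu^2$, Condition (B) and Slutsky's theorem show that this
random variable converges in distribution to
$\exp\{\iota t\xi-t^2\sigma_\nu^2/2\}$, where $\xi\sim N(0,\sigma_h^2)$. Its
modulus is at most one, so its expectation converges too. That is,
$\Ex[e^{\iota tU_n}]\to\exp\{-t^2(\sigma_h^2+\sigma_\nu^2)/2\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The law of large numbers gives $\bar Y\Pcon\Ex[Y]$. By Condition (A),
$q_a:=n/n_a\Pcon2$ for $a=0,1$, and $W_n-U_n\Pcon0$ in \eqref{eq:UW}. Hence
$W_n\Dcon N(0,\sigma_\nu^2+\sigma_h^2)$ by Lemma \ref{lem:sum}.

The deviations $y_i-\bar Y$ sum to zero, so
$\sqrt n\,W_n=2n_1(\bar Y_1-\bar Y)=-2n_0(\bar Y_0-\bar Y)$, or
\begin{align}\label{eq:identity}
\bar Y_1=\bar Y+\frac{q_1W_n}{2\sqrt n},\qquad
\bar Y_0=\bar Y-\frac{q_0W_n}{2\sqrt n}.
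\end{align}
Both means thus converge in probability to $\Ex[Y]=h(\eta_*)$. Consequently
$\hat\eta_a\Pcon\eta_*$, and \eqref{eq:wald} is defined with probability tending
to one. By the mean value theorem,
$\bar Y_1-\bar Y_0=h'(\tilde\eta)\hat\delta$ for some $\tilde\eta$ between
$\hat\eta_0$ and $\hat\eta_1$. Substituting this and \eqref{eq:identity} into
\eqref{eq:wald} gives $S=R_nW_n$ with probability tending to one, where
\begin{align}\label{eq:factor}
R_n=\frac{q_0+q_1}
{2h'(\tilde\eta)\sqrt{q_0/w(\hat\eta_0)+q_1/w(\hat\eta_1)}}
\Pcon\frac{\sqrt{w(\eta_*)}}{h'(\eta_*)} .
\end{align}
The square of this limit is $\gamma'(\eta_*)/\{\phi h'(\eta_*)\}=1/V$, and
Slutsky's theorem completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stratified}}]
Here $D_n=\sum_jD_n(s_j)=O_P(1)$ and
$B_n=n^{-1/2}\sum_jD_n(s_j)\nu(s_j)\Pcon0$. Theorem \ref{thm:main} applies with
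$\sigma_h^2=0$.
\end{proof}

\section*{Appendix B: Additional Proof for Arbitrary Covariates}

With infinitely many covariate values, the maximum in \eqref{eq:product} need not
tend to zero. We replace it by an average.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
Let $A_n=U_n-B_n$. Conditional independence gives $\Ex[A_n^2]=\sigma_\nu^2$, and
Chebyshev's inequality gives $\sqrt n(\bar Y-\Ex[Y])=O_P(1)$. By Condition (C),
\begin{align*}
W_n=A_n+\tilde B_n-\frac{D_n}{n}\sqrt n(\bar Y-\Ex[Y])=A_n+\tilde B_n+o_P(1),
\end{align*}
and also $W_n/\sqrt n\Pcon0$ and $q_a\Pcon2$. The last two facts, together with
$\bar Y\Pcon\Ex[Y]$, are all that was used to pass from \eqref{eq:identity} to
\eqref{eq:factor}. The limit of $R_n$ is nonzero and has square $1/V$. Therefore
$S\Dcon N(0,\tau^2/V)$ if and only if $A_n+\tilde B_n\Dcon N(0,\tau^2)$.

Now set
\begin{align*}
\chi_x(u)=\Ex[e^{\iota u\{Y-\nu(x)\}}|X=x],\qquad
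\Delta(x,u)=\big|\chi_x(u)-e^{-u^2v(x)/2}\big| .
\end{align*}
Complex conjugation shows that $\Delta(x,-u)=\Delta(x,u)$. For fixed $x$ we have
$\Delta(x,u)=o(u^2)$ as $u\to0$. We also have $\Delta(x,u)\le u^2v(x)$, because
each of the two terms lies within $u^2v(x)/2$ of one. Recall that
$|\prod z_i-\prod z_i'|\le\sum|z_i-z_i'|$ for complex numbers of modulus at most
one. Since $\tilde B_n$ is $\F_n$-measurable, conditioning on $\F_n$ gives
\begin{align*}
\Big|\Ex[e^{\iota t(A_n+\tilde B_n)}]
 -e^{-t^2\sigma_\nu^2/2}\,\Ex[e^{\iota t\tilde B_n}]\Big|
&\le\Ex\Big|\prod_{i=1}^n\chi_{x_i}(\varepsilon_it/\sqrt n)
 -e^{-t^2\sigma_\nu^2/2}\Big|\\
&\le\Ex\big[n\Delta(X,t/\sqrt n)\big]
 +\Ex\big|e^{-t^2\bar v_n/2}-e^{-t^2\sigma_\nu^2/2}\big| .
\end{align*}
The first term tends to zero by dominated convergence, with dominating function
$t^2v(X)$. The second does so by the law of large numbers and bounded convergence.

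It follows that $A_n+\tilde B_n\Dcon N(0,\tau^2)$ if and only if
$\Ex[e^{\iota t\tilde B_n}]\to\exp\{-t^2(\tau^2-\sigma_\nu^2)/2\}$ for every $t$.
A characteristic function has modulus at most one, so the latter holds exactly
when $\tau^2\ge\sigma_\nu^2$ and $\tilde B_n\Dcon N(0,\tau^2-\sigma_\nu^2)$.
\end{proof}

\end{document}
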